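# EXACT NONSMOOTH REGULARIZATIONS FOR THE GENERALIZED PROXIMAL POINT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which locally Lipschitz regularizations lead the generalized proximal point algorithm to stationary points of every inf-compact, locally Lipschitz objective on $\mathbb R^n$, when the subproblems are solved globally and the relaxation parameters are bounded. We call such regularizations *exact*. The worst violation of stationarity at a fixed point is the relaxation parameter times a growth rate of the regularization. For Clarke stationarity this rate is measured along rays, and for limiting stationarity along Lipschitz paths. Both rates can vanish for a regularization that is nondifferentiable at every point of the diagonal. For separable regularizations $\sum_i\phi(|x_i-y_i|)$, Clarke exactness can hold up to any prescribed dimension and fail beyond it. It holds in all dimensions if and only if limiting exactness holds in the plane. For regularizations defined by a direct search pattern with at most $N$ points per dyadic shell, Clarke exactness is possible with $N=1$, whereas for $n\ge2$ the smallest possible path rate is $N^{-1/(n-1)}$ up to absolute constant factors.

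**Key words.** proximal point, nonsmooth regularization, Clarke subdifferential, limiting subdifferential, direct search

**AMS subject classifications.** 49J52, 65K05, 90C26, 90C56

## 1. Introduction.

This paper concerns the minimization of a locally Lipschitz function $f$ on $\mathbb R^n$ by the recursion

$$x^{k+1}\in\operatorname{argmin}_{y\in\mathbb R^n}\{f(y)+\lambda_k\Psi(x^k,y)\},\tag{1.1}$$

where $\Psi\ge0$ vanishes only on the diagonal. Chrétien and Hero [4] studied (1.1) for locally Lipschitz $\Psi$, without convexity or differentiability. They observed that a kink of $\Psi(x,\cdot)$ at $x$ can hold the iterates at a nonstationary point. To exclude this they imposed a joint hypothesis on $f$ and $\Psi$, called *subdifferential domination*.

A regularization is usually chosen before the objective is known. We therefore ask:

*For which $\Psi$ are the accumulation points of (1.1) stationary, whatever the objective?*

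The available conditions are sufficient ones. In majorization-minimization one commonly requires tangency, $\Psi(x,y)=o(|x-y|)$, or a smooth version of it [9]. Razaviyayn, Hong and Luo [11] require the surrogate and the objective to have the same directional derivatives at the current point. For a differentiable objective and lower derivatives, this is the ray condition found below. Recent work on Lipschitz objectives without weak convexity [1] keeps the quadratic regularization. We know of no necessary and sufficient condition, and of no result separating Clarke from limiting stationarity in this setting. Two families of examples show what the answer has to cover.

EXAMPLE 1 (Separable regularizations). The three regularizations tested in [4] have the form

$$\Psi(x,y)=\sum_{i=1}^n\phi(|x_i-y_i|),\tag{1.2}$$

with $\phi(t)=t^2/2$, $t$ and $\log(1+t)$. One would expect the reliability of (1.2) to be a property of $\phi$ alone. We shall see that it can depend on $n$.

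EXAMPLE 2 (Direct search). Given a set of trial steps $S\subset\mathbb R^n$, put

$$\Psi_S(x,y)=\inf_{s\in S\cup\{0\}}\{|y-x-s|+|s|^2\}.\tag{1.3}$$

If $f$ is $\lambda$-Lipschitz, the optimal value in (1.1) with $\lambda_k=\lambda$ is the infimum of $f(x^k+s)+\lambda|s|^2$ over $S\cup\{0\}$. Thus $x$ is a fixed point exactly when no trial step passes the sufficient decrease test $f(x+s)<f(x)-\lambda|s|^2$. For the usual patterns $\Psi_S$ is far from tangent. Nevertheless, the theory of direct search obtains stationarity from positive spanning sets for smooth objectives [13], and Clarke stationarity from asymptotically dense directions [2].

We attach four growth rates to $\Psi$, measured against linear functions, along rays, along paths, and along arbitrary sequences. Each gives the exact worst-case violation of one notion of stationarity. The sufficiency of the ray condition is elementary and parallels [2, 11]. The contributions are the exact worst-case values, the path condition for limiting stationarity, and the analysis of the two examples.

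Section 2 defines exactness and the four rates, and section 3 proves the characterization. Section 4 classifies separable regularizations. Section 5 finds how many trial steps per scale limiting stationarity requires.

Our notation is as follows. The Euclidean norm is $|\cdot|$. We fix a norm $\|\cdot\|$ for steps, and measure subgradients and their distances in the dual norm $\|\cdot\|_*$. The Fréchet, limiting and Clarke subdifferentials of a locally Lipschitz function are

$$\hat\partial f(x)\subset\partial_Lf(x)\subset\partial f(x).$$

They coincide for convex functions [12]. A point is stationary in one of these senses if the corresponding set contains $0$. Clarke's derivative is $f^\circ(x,d)=\max_{g\in\partial f(x)}\langle g,d\rangle$. The slope

$$|\nabla f|(x)=\limsup_{y\to x}\frac{(f(x)-f(y))_+}{\|x-y\|}$$

vanishes exactly at Fréchet stationary points, and $\|g\|_*\ge|\nabla f|(x)$ for all $g\in\hat\partial f(x)$. We use two standard facts [12, Chapters 8–10]. The map $\partial_Lf$ is locally bounded with closed graph. If $z$ locally minimizes $f+q$ with $q$ finite and convex, then $0\in\partial_Lf(z)+\partial q(z)$.

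## 2. Exactness and growth rates.

We work under the hypotheses of [4].

ASSUMPTIONS 1 (Objectives). *An objective is a locally Lipschitz function $f:\mathbb R^n\to\mathbb R$ with bounded level sets.*

ASSUMPTIONS 2 (Regularizations). *A regularization is a locally Lipschitz function $\Psi:\mathbb R^n\times\mathbb R^n\to[0,\infty)$ such that $\Psi(x,y)=0$ if and only if $x=y$.*

For $\lambda>0$, let $P_\lambda(x)$ be the nonempty set of global minimizers of $f+\lambda\Psi(x,\cdot)$. We call $x$ a *fixed point* if $x\in P_\lambda(x)$.

DEFINITION 2.1. *A regularization is* Clarke, limiting *or* Fréchet exact *if, for every objective, every $x^1$ and every bounded sequence $\lambda_k>0$, all accumulation points of every sequence satisfying (1.1) are stationary in that sense. It is* smoothly exact *if this holds for $C^1$ objectives.*

Write

$$\psi_x(h)=\Psi(x,x+h),\qquad D\psi_x(d)=\liminf_{t\downarrow0}\frac{\psi_x(td)}t.$$

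The function $D\psi_x$ is Lipschitz and positively homogeneous. A *path* is a map $\gamma:[0,r]\to\mathbb R^n$, $r>0$, that is 1-Lipschitz for $\|\cdot\|$ and has $\gamma(0)=0$.

DEFINITION 2.2. *The growth rates of $\Psi$ at $x$ are*

$$
\begin{aligned}
\sigma_{\rm lin}(x)&=\max\{\|g\|_*:\ \langle g,d\rangle\le D\psi_x(d)\ \text{ for all }d\},\\
\sigma_{\rm ray}(x)&=\max_{\|d\|=1}D\psi_x(d),\\
\sigma_{\rm path}(x)&=\sup_{\gamma\text{ path}}\ \liminf_{t\downarrow0}\frac{\psi_x(\gamma(t))}t,\\
\sigma_{\rm pt}(x)&=\limsup_{h\to0}\frac{\psi_x(h)}{\|h\|}.
\end{aligned}
$$

LEMMA 2.3. *We have $\sigma_{\rm lin}\le\sigma_{\rm ray}\le\sigma_{\rm path}\le\sigma_{\rm pt}$, and*

$$\sigma_{\rm path}(x)\le\liminf_{\rho\downarrow0}\ \max_{\|h\|=\rho}\frac{\psi_x(h)}\rho.\tag{2.1}$$

*If $\psi_x$ has directional derivatives at $0$, the last three rates coincide at $x$.*

*Proof.* For the first inequality, take a unit $d$ with $\langle g,d\rangle=\|g\|_*$. The next two hold because segments are paths and $\|\gamma(t)\|\le t$.

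Suppose $\psi_x(\gamma(t))\ge ct$ on $[0,r]$, with $c>0$. Then $\gamma(r)\ne0$, and $\gamma$ meets each sphere of radius $\rho<\|\gamma(r)\|$ at some time $t\ge\rho$. At that point $\psi_x\ge c\rho$, which proves (2.1).

Finally, the functions $d\mapsto\psi_x(td)/t$ are equi-Lipschitz on the unit sphere. If they converge pointwise they converge uniformly, and then $\sigma_{\rm ray}(x)=\sigma_{\rm pt}(x)$. □

## 3. Convergence to stationary points.

We first find the worst behavior of an objective at a fixed point, and then pass to the iterates.

### 3.1. Local analysis.

**3.1.1. Subdifferential domination.** The hypothesis of [4, Definition 3.1] is that $|f^\circ(x,d)|>\lambda|\psi_x^\circ(0,d)|$ for all $d$, which must be read as all $d\ne0$. Outside dimension one it already contains the desired conclusion.

LEMMA 3.1. *If $n\ge2$, subdifferential domination at $x$ implies $0\in\operatorname{int}\partial f(x)$, whether or not $x$ is a fixed point.*

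*Proof.* The continuous function $f^\circ(x,\cdot)$ has no zero on the connected set $\mathbb R^n\setminus\{0\}$. Since $f^\circ(x,d)+f^\circ(x,-d)\ge0$, it is positive there. □

The next lemma gives the comparison that does decide whether a given subdifferential can occur at a fixed point.

LEMMA 3.2. *Let $C$ be nonempty, compact and convex. There is an objective with $\partial f(x)=C$ and $x\in P_\lambda(x)$ if and only if*

$$\max_{g\in C}\langle g,d\rangle+\lambda D\psi_x(d)\ge0\qquad\text{for all }d.\tag{3.1}$$

*It can then be taken convex, and also $C^1$ if $C$ is a singleton.*

*Proof.* At a fixed point, $f(x+td)-f(x)+\lambda\psi_x(td)\ge0$. Divide by $t$ and let $t\downarrow0$ along a sequence realizing $D\psi_x(d)$. This gives (3.1).

Conversely, put $F(h)=\max_{g\in C}\langle g,h\rangle+\lambda\psi_x(h)$. Since $F$ is Lipschitz near $0$ and the sphere is compact, (3.1) implies $\liminf_{h\to0}F(h)/|h|\ge0$. Hence $q(h)=(-F(h))_+/|h|$ extends continuously by $q(0)=0$. The function $\omega(t)=\max_{|h|\le t}q(h)$ is continuous and nondecreasing, with $\omega(0)=0$. Define

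$$f(x+h)=\max_{g\in C}\langle g,h\rangle+\int_0^{2|h|}\omega(t)\,dt+|h|^2.$$

The last two terms are convex and $C^1$, with zero gradient at $0$. So $f$ is a convex objective with $\partial f(x)=C$. The integral is at least $|h|\omega(|h|)\ge-F(h)$, so $f(x+h)+\lambda\psi_x(h)\ge|h|^2\ge f(x)$. □

**3.1.2. Descent paths and valleys.** A point that is not limiting stationary need not have a direction of descent, but it has a path of descent. This is known (see [5] and its references), and we recall the proof.

LEMMA 3.3. *Let $c>0$, and suppose $\operatorname{dist}(0,\partial_Lf(y))>c$ whenever $\|y-x\|\le r$. Then some path satisfies $f(x+\gamma(t))\le f(x)-ct$ on $[0,r]$.*

*Proof.* Fix an integer $m\ge1$ and set $y_0=x$. For $j<m$, let $y_{j+1}$ minimize $f+c\|\cdot-y_j\|$ over the closed ball of radius $r/m$ about $y_j$. At an interior minimizer, $f$ would have a limiting subgradient of norm at most $c$. Hence

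$$\|y_{j+1}-y_j\|=r/m,\qquad f(y_{j+1})\le f(y_j)-cr/m.$$

Interpolate linearly and let $m\to\infty$. The Arzelà–Ascoli theorem and the continuity of $f$ give the path. □

Conversely, every path supports an objective that descends along it. For a path $\gamma$ on $[0,r]$ and $0<c\le K$, define the *valley*

$$V(h)=\min_{0\le t\le r}\{K\|h-\gamma(t)\|-ct\}.\tag{3.2}$$

LEMMA 3.4. *(i) $V$ is a $K$-Lipschitz objective whose only minimizer is $\gamma(r)$. It is convex if $\gamma(t)=td$.*

*(ii) $\operatorname{dist}(0,\partial_LV(h))\ge c$ for every $h\ne\gamma(r)$.*

*(iii) Suppose $\lambda\psi_x(\gamma(t))>ct$ on $(0,r]$. Let $L$ be a Lipschitz constant of $\psi_x$ on $\{\|h\|\le2r\}$, and let $K>\lambda L$. Then $\gamma(r)\neq0$, and $P_\lambda(x)=\{x\}$ for $f=V(\cdot-x)$.*

*Proof.* (i) We have $V\ge-cr$, with equality only at $\gamma(r)$. The Lipschitz bound and inf-compactness are immediate. If $\gamma(t)=td$, the expression in braces is jointly convex in $(h,t)$.

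(ii) Let $h\ne\gamma(r)$, and let $t$ attain the minimum in (3.2). If $h\ne\gamma(t)$, moving toward $\gamma(t)$ decreases $V$ at rate at least $K$. If $h=\gamma(t)$, then $t<r$, and for small $\tau>0$

$$V(\gamma(t+\tau))\le V(h)-c\tau,\qquad\|\gamma(t+\tau)-h\|\le\tau.$$

In both cases $|\nabla V|(h)\ge c$. So all Fréchet subgradients on the open set $\{h\ne\gamma(r)\}$ have norm at least $c$, and so do their limits.

(iii) We have $\gamma(r)\ne0$ because $\psi_x(\gamma(r))>0$. Next,

$$\psi_x(z)\le\psi_x(h)+L\|h-z\|\qquad\text{for }\|z\|\le r\text{ and all }h.\tag{3.3}$$

This is clear for $\|h\|\le2r$. Otherwise $\psi_x(z)\le Lr\le L\|h-z\|$. Consequently

$$K\|h-\gamma(t)\|-ct+\lambda\psi_x(h)\ge(K-\lambda L)\|h-\gamma(t)\|+\lambda\psi_x(\gamma(t))-ct.$$

The right side is positive unless $t=0$ and $h=0$. Thus $V+\lambda\psi_x$ vanishes at $0$ and is positive elsewhere. □

**3.1.3. The worst fixed point.** The four rates can now be identified.

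THEOREM 3.5. *Fix a regularization $\Psi$, a point $x$ and $\lambda>0$. Let $\mathcal F$ be the set of objectives for which $x\in P_\lambda(x)$. Then*

$$
\begin{aligned}
&\text{(i)}&\sup_{f\in\mathcal F\cap C^1}\|\nabla f(x)\|_*&=\lambda\sigma_{\rm lin}(x),\\
&\text{(ii)}&\sup_{f\in\mathcal F}\operatorname{dist}(0,\partial f(x))&=\lambda\sigma_{\rm ray}(x),\\
&\text{(iii)}&\sup_{f\in\mathcal F}\operatorname{dist}(0,\partial_Lf(x))&=\lambda\sigma_{\rm path}(x),\\
&\text{(iv)}&\sup_{f\in\mathcal F}|\nabla f|(x)&=\lambda\sigma_{\rm pt}(x).
\end{aligned}
$$

*The suprema in (i) and (ii) are unchanged if $f$ is required to be convex.*

*Proof.* Part (i) is Lemma 3.2 with $C=\{-\lambda g\}$.

For $f\in\mathcal F$, the minimax theorem and (3.1) give

$$\operatorname{dist}(0,\partial f(x))=\max_{\|d\|\le1}\big(-f^\circ(x,d)\big)\le\lambda\sigma_{\rm ray}(x).$$

If $\operatorname{dist}(0,\partial_Lf(x))>c>0$, the same inequality holds on a ball about $x$. The path of Lemma 3.3 then satisfies

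$$\lambda\psi_x(\gamma(t))\ge f(x)-f(x+\gamma(t))\ge ct,$$

so $c\le\lambda\sigma_{\rm path}(x)$. This proves the upper bounds in (ii) and (iii).

For the lower bounds, let $0<c<\lambda\sigma_{\rm path}(x)$. Some path satisfies $\lambda\psi_x(\gamma(t))>ct$ on an interval $(0,r]$. For large $K$, Lemma 3.4 gives $f\in\mathcal F$ with $\operatorname{dist}(0,\partial_Lf(x))\ge c$. If $c<\lambda\sigma_{\rm ray}(x)$, the path can be a segment. Then $f$ is convex, and $\partial f=\partial_Lf$.

The upper bound in (iv) follows from $f(x)-f(x+h)\le\lambda\psi_x(h)$. It is attained by $f(x+h)=\max\{-\lambda\psi_x(h),\|h\|-1\}$. □

### 3.2. Behavior of the iterates.

**3.2.1. Main results.** That accumulation points are fixed points is the central step of [4, Theorem 3.6]. Combined with Theorem 3.5, it answers our question.

THEOREM 3.6. *A regularization is*

- *smoothly exact if and only if $\sigma_{\rm lin}\equiv0$;*
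- *Clarke exact if and only if $\sigma_{\rm ray}\equiv0$;*
- *limiting exact if and only if $\sigma_{\rm path}\equiv0$;*
- *Fréchet exact if and only if $\sigma_{\rm pt}\equiv0$.*

*Clarke exactness is also equivalent to the property that $f(x^k)\to\min f$ for every convex objective and every sequence (1.1) with bounded $\lambda_k>0$.*

*Proof.* Let $\lambda_k\le\bar\lambda$. The values $f(x^k)$ are nonincreasing, so the iterates are bounded. If $x^*$ is an accumulation point, then $f(x^k)\to f(x^*)$. For every $y$,

$$f(x^{k+1})\le f(y)+\bar\lambda\Psi(x^k,y).\tag{3.4}$$

Passing to a subsequence tending to $x^*$ shows that $x^*\in P_{\bar\lambda}(x^*)$. Theorem 3.5 now gives sufficiency in each case.

If one of the rates is positive at $x$, Theorem 3.5 supplies an objective for which $x$ is a fixed point but is not stationary in the corresponding sense. The constant sequence $x^k=x$ then contradicts exactness. For $\sigma_{\rm ray}$ this objective can be convex, which proves the last statement. □

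Tangency is therefore precisely the condition for Fréchet stationarity. By Lemma 2.3 it is also necessary for Clarke exactness when each $\psi_x$ has directional derivatives at $0$. This covers convex and semialgebraic regularizations, but not the usual patterns of Example 2.

Limiting exactness comes with an iteration bound that does not involve the Lipschitz constant of $f$.

PROPOSITION 3.7. *Let $B$ be compact, let $\delta,\epsilon,\bar\lambda>0$, and suppose $\bar\lambda\sigma_{\rm path}(x)<\epsilon$ for all $x\in B$. Then*

$$\eta=\min_{x\in B}\ \min_{\gamma}\ \max_{0\le t\le\delta}\{\epsilon t-\bar\lambda\psi_x(\gamma(t))\}>0,$$

*where $\gamma$ ranges over the paths on $[0,\delta]$. If $\lambda_k\le\bar\lambda$, there are at most $(f(x^1)-\min f)/\eta$ indices $k$ such that $x^k\in B$ and no $y$ with $\|y-x^k\|\le\delta$ satisfies $\operatorname{dist}(0,\partial_Lf(y))\le\epsilon$.*

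*Proof.* The minimum is attained, by the Arzelà–Ascoli theorem, and it is nonnegative. If it were zero at $(x,\gamma)$, we would have $\bar\lambda\sigma_{\rm path}(x)\ge\epsilon$. At each index in question, insert the path of Lemma 3.3 into (3.4). This gives $f(x^{k+1})\le f(x^k)-\eta$. □

**3.2.2. Traps and typical regularizations.** For translation invariant regularizations, failure of the ray condition is not confined to exceptional starting points.

PROPOSITION 3.8. *Let $\Psi(x,y)=\psi(y-x)$ have $\sigma_{\rm ray}>0$, and let $\lambda_k=\lambda$. There are a convex objective and a nonempty open set of starting points from which every sequence (1.1) is constant from $x^2$ on, with $f(x^2)>\min f$.*

*Proof.* Choose a unit $d$, $r>0$ and $0<c<c'$ such that $\lambda\psi(td)\ge c't$ on $[0,r]$. Let $L$ be a Lipschitz constant of $\psi$ on $\{\|h\|\le4r\}$. Let $f$ be the valley over $\gamma(t)=td$ with $K>\lambda L$. Then $f(td)=-ct$.

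Take $\|x\|\le r$ and $y\in P_\lambda(x)$, and let $t$ attain the minimum defining $f(y)$. By (3.3) with $2r$ in place of $r$,

$$f(y)+\lambda\psi(y-x)\ge f(td)+\lambda\psi(td-x)+(K-\lambda L)\|y-td\|.$$

Hence $y=td$. Comparison with the point $0$ gives $(c'-c)t\le2\lambda L\|x\|$, so $t<r$ when $x$ is near $0$. Finally, if $x=t_0d$ with $t_0\in[0,r]$, then $-ct+\lambda\psi((t-t_0)d)>-ct_0$ for $t\ne t_0$. Thus $P_\lambda(x)=\{x\}$. □

On the other hand, most regularizations are limiting exact despite having the largest possible kinks. Let $\mathcal R$ be the set of nonnegative functions $\Psi$ that vanish on the diagonal and satisfy

$$|\Psi(x,y)-\Psi(x',y')|\le\|x-x'\|+\|y-y'\|.$$

It is compact and metrizable for locally uniform convergence. The following category argument is in the spirit of [3].

PROPOSITION 3.9. *Every $\Psi$ in a dense $G_\delta$ subset of $\mathcal R$ is a limiting exact regularization for which $\partial\psi_x(0)$ is the whole dual unit ball and $\sigma_{\rm pt}(x)=1$ at every $x$.*

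*Proof.* For $j\ge1$, consider three open conditions on $\Psi$.

(a) $\psi_x(h)>0$ whenever $\|x\|\le j$ and $1/j\le\|h\|\le j$.

(b) For some $\rho\in(0,1/j)$, $\psi_x(h)<\rho/j$ whenever $\|x\|\le j$ and $\|h\|=\rho$.

(c) For some $\rho\in(0,1/j)$, $\psi_x(h)>(1-1/j)\rho$ whenever $\|x\|\le j$ and $\|h\|=\rho$.

Since $\Psi(x,y)\le\|x-y\|$, the functions

$$\min\{\Psi,(\|x-y\|-\rho)_+\}\quad\text{and}\quad\max\{\Psi,\min(\|x-y\|,\rho)\}$$

belong to $\mathcal R$ and are uniformly within $\rho$ of $\Psi$. For small $\rho$ the first satisfies (b), and the second satisfies (a) and (c). By Baire's theorem, all the conditions hold on a dense $G_\delta$ set. There (a) gives Assumptions 2, and (b) with (2.1) gives $\sigma_{\rm path}\equiv0$. By (c), $\limsup_{t\downarrow0}\psi_x(td)/t=1$ for every unit $d$. Hence $\sigma_{\rm pt}(x)=1$ and $\psi_x^\circ(0,d)=1$. □

These regularizations have the same Clarke subdifferential on the diagonal as $\|x-y\|$, which is not even smoothly exact. So no test based on $\partial\psi_x(0)$ alone can characterize exactness.

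## 4. Separable regularizations.

Consider (1.2), where $\phi$ is locally Lipschitz on $[0,\infty)$, with $\phi(0)=0$ and $\phi>0$ elsewhere. In this section $\|\cdot\|$ is the $\ell_1$ norm. The rates do not depend on $x$, and we write $\psi=\psi_x$.

Let $L$ be a Lipschitz constant of $\phi$ on $[0,1]$, and put $u(t)=\phi(t)/t$. For $T>1$, define

$$\mu_T=\liminf_{r\downarrow0}\frac1{\log T}\int_r^{Tr}u(t)\frac{dt}t,\qquad\nu_T=\liminf_{r\downarrow0}\ \max_{r\le t\le Tr}u(t).$$

The quantity $\mu_T\log T$ is nonnegative and superadditive in $\log T$, and $\nu_T$ is nondecreasing. Both $\mu_T$ and $\nu_T$ therefore tend to their suprema, $\mu$ and $\nu$, as $T\to\infty$. Write $H_n=\sum_{i=1}^n1/i$.

THEOREM 4.1. *In dimension $n$, the regularization (1.2) has $\sigma_{\rm lin}=\liminf_{t\downarrow0}u(t)$ and $\sigma_{\rm pt}=\limsup_{t\downarrow0}u(t)$. Moreover, for every $T>1$,*

$$\frac{\mu_{n+1}\log(n+1)-L}{H_n}\le\sigma_{\rm ray}\le\mu,\qquad\frac{n-1}{n-1+2T}\,\nu_T\le\sigma_{\rm path}\le\nu.\tag{4.1}$$

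*In particular, $\sigma_{\rm ray}\to\mu$ and $\sigma_{\rm path}\to\nu$ as $n\to\infty$.*

*Proof.* The ratio $\psi(h)/\|h\|$ is a convex combination of the numbers $u(|h_i|)$ with $h_i\ne0$. On a coordinate axis it is a single one of them. This gives the formulas for $\sigma_{\rm lin}$ and $\sigma_{\rm pt}$.

*Rays, upper bound.* Let $\|d\|=1$ and $Tr\le1$. Summing over the nonzero coordinates,

$$\int_r^{Tr}\frac{\psi(td)}t\frac{dt}t=\sum_i|d_i|\int_{r|d_i|}^{Tr|d_i|}u(t)\frac{dt}t\le\int_r^{Tr}u(t)\frac{dt}t+L\sum_i|d_i|\log\frac1{|d_i|}.$$

The last sum is at most $\log n$. Hence $D\psi(d)\le\mu_T+L\log n/\log T$. Let $T\to\infty$.

*Rays, lower bound.* Take the harmonic direction $d_i=1/(iH_n)$, and write $t=\tau H_n$ with $\tau\le1$. For $v\in[i,i+1]$,

$$|\phi(\tau/i)-\phi(\tau/v)|\le L\tau\Big(\frac1i-\frac1{i+1}\Big).$$

Therefore

$$\psi(td)=\sum_{i=1}^n\phi(\tau/i)\ge\int_1^{n+1}\phi(\tau/v)\,dv-L\tau=\tau\Big(\int_{\tau/(n+1)}^\tau u(w)\frac{dw}w-L\Big).$$

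Divide by $t$ and let $\tau\downarrow0$.

*Paths, upper bound.* At time $Tr$, a path has norm at most $Tr$. Separating the coordinates smaller than $r$ from the others gives

$$\psi(\gamma(Tr))\le nLr+Tr\max_{[r,Tr]}u.$$

Hence $\sigma_{\rm path}\le\nu_T+nL/T$. Let $T\to\infty$.

*Paths, lower bound.* Let $n\ge2$ and $0<\theta<\nu_T$. We can choose $a_k\downarrow0$ with $u(a_k)\ge\theta$ and $a_k/(2T)\le a_{k+1}\le a_k/2$. Join $(a_{k+1},\dots,a_{k+1})$ to $(a_k,\dots,a_k)$ by raising the coordinates one at a time. Together with the origin, these pieces form a curve along which all coordinates are nondecreasing. Parametrized by $t=\|\gamma(t)\|$, it is a path.

On the $k$th piece the moving coordinate is at most $a_k$. The other coordinates each equal $a_k$ or $a_{k+1}$, and their sum $w$ is at least $(n-1)a_{k+1}$. Thus

$$\frac{\psi(\gamma(t))}t\ge\frac{\theta w}{w+a_k}\ge\frac{(n-1)\theta}{n-1+2T}.\qquad\square$$

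In high dimension, then, the worst error on convex objectives approaches that of the $\ell_1$ regularization with weight $\mu$, a lower logarithmic mean of $\phi(t)/t$. The theorem also links two properties that appear unrelated.

COROLLARY 4.2. *For (1.2), the following are equivalent.*

*(a) It is Clarke exact in every dimension.*

*(b) It is limiting exact in dimension two.*

*(c) It is limiting exact in every dimension.*

*(d) For all $\epsilon>0$ and $T>1$, there are arbitrarily small $r>0$ such that $\phi(t)\le\epsilon t$ on $[r,Tr]$.*

*Proof.* Condition (d) says that $\nu=0$. By (4.1) and Theorem 3.6, it is equivalent to each of (b) and (c), while (a) is equivalent to $\mu=0$. Clearly $\mu\le\nu$.

Suppose $0<\theta<\nu_T$. Every interval $[r,Tr]$ with small $r$ contains a point $a$ with $u(a)\ge\theta$. Since $\theta\le L$, the Lipschitz bound gives $u\ge\theta/3$ on $[a,(1+\theta/(2L))a]\subset[r,2Tr]$. Hence $\mu\ge\mu_{2T}>0$. □

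When these conditions fail, Clarke exactness can be lost at any dimension.

COROLLARY 4.3. *For an integer $N\ge1$, let*

$$\phi_N(t)=t^2+t\,\big(\cos(2\pi\log t)-\cos(\pi/N)\big)_+,\qquad\phi_N(0)=0.$$

*With $\phi=\phi_N$, the regularization (1.2) is smoothly exact in every dimension, and it is Clarke exact if and only if $n\le N$. It is not limiting exact for any $n\ge2$.*

*Proof.* The function $w(\tau)=(\cos2\pi\tau-\cos(\pi/N))_+$ is Lipschitz on $\mathbb R/\mathbb Z$, and it is positive exactly on an open arc of length $1/N$. So $\phi_N$ is locally Lipschitz, $\liminf u=0$ and $\nu=\max w>0$. This gives the first and last assertions. By periodicity,

$$D\psi(d)=\min_\tau\sum_{d_i\ne0}|d_i|\,w(\tau+\log|d_i|).$$

This is positive for some $d$ exactly when $n$ translates of the open arc can cover the circle, that is, when $n>N$. □

With $\phi_N$, the algorithm minimizes every convex objective in $N$ variables. By Proposition 3.8, it stalls from an open set of starting points on a convex objective in $N+1$ variables. Table 4.1 collects the examples and shows that the four kinds of exactness are distinct.

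TABLE 4.1. *Growth rates of separable regularizations for $n\ge2$.*

| $\phi(t)$ | $\sigma_{\rm lin}$ | $\sigma_{\rm ray}$ | $\sigma_{\rm path}$ | $\sigma_{\rm pt}$ |
|---|---|---|---|---|
| $t^2/2$ | 0 | 0 | 0 | 0 |
| $t^2+t\sin^2\sqrt{\lvert\log t\rvert}$ | 0 | 0 | 0 | 1 |
| $\phi_N(t)$, $n\le N$ | 0 | 0 | $>0$ | $1-\cos(\pi/N)$ |
| $\phi_N(t)$, $n>N$ | 0 | $>0$ | $>0$ | $1-\cos(\pi/N)$ |
| $t$ or $\log(1+t)$ | 1 | 1 | 1 | 1 |

## 5. Search patterns.

We return to Example 2, with the Euclidean norm. The function $\psi_S(h)=\Psi_S(0,h)$ is 1-Lipschitz and positive for $h\ne0$. It satisfies

$$\operatorname{dist}(h,S\cup\{0\})\le\psi_S(h)\le\operatorname{dist}(h,S\cup\{0\})+4|h|^2.\tag{5.1}$$

By Theorem 3.6, $\Psi_S$ fails to be Clarke exact precisely when $S$ misses some truncated open cone with vertex $0$. It fails to be limiting exact precisely when some path satisfies $\operatorname{dist}(\gamma(t),S\cup\{0\})\ge ct$ with $c>0$. This is the twisted cone condition from the theory of John domains [10]. Twisted cones are much harder to block than straight ones.

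Call $S$ *$N$-sparse* if each shell $\{2^{-k-1}<|s|\le2^{-k}\}$, $k\in\mathbb Z$, contains at most $N$ of its points.

THEOREM 5.1. *Let $n\ge2$. There is a 1-sparse set $S$ for which $\Psi_S$ is Clarke exact. In contrast, for every integer $N\ge1$,*

$$\frac1{640}N^{-1/(n-1)}\le\inf_{S\ N\text{-sparse}}\sigma_{\rm path}\le12\,N^{-1/(n-1)}.\tag{5.2}$$

*Proof.* Let $(d_k)$ be a sequence of unit vectors having every unit vector as a cluster point, and let $S=\{2^{-k}d_k\}$. For a unit $d$ we have $2^k\psi_S(2^{-k}d)\le|d-d_k|+2^{-k}$. Hence $\sigma_{\rm ray}=0$.

*Upper bound.* Put $\epsilon=12N^{-1/(n-1)}$. Since $\sigma_{\rm path}\le1$, we may assume $\epsilon\le1$. Let $\mathcal N$ be a maximal $\epsilon$-separated subset of the unit sphere. Comparing volumes in the annulus of radii $1\pm\epsilon/2$ gives

$$\#\mathcal N\le2n(1+2/\epsilon)^{n-1}\le(12/\epsilon)^{n-1}=N.$$

The set $S=\bigcup_{k\ge0}2^{-k}\mathcal N$ is $N$-sparse, and (2.1) gives $\sigma_{\rm path}\le\epsilon$.

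*Lower bound.* Let $S$ be $N$-sparse, and put $\eta=N^{-1/(n-1)}/32$. Let $B$ be the closed unit ball of $\mathbb R^{n-1}$, with uniform probability measure $\mathbb P$. Given $w_0,w_1,\ldots\in B$, define $G:[0,1]\to\mathbb R^{n-1}$ by $G(0)=0$, $G(2^{-k})=2^{-k}w_k$ and linear interpolation. Then $|G(v)|\le v$, and $G$ is 3-Lipschitz.

Say that the pair $(w_k,w_{k+1})$ is *blocked* at level $k$ if some $s=(v,s')\in S$ satisfies

$$2^{-k-1}\le v\le2^{-k},\qquad|s'-G(v)|<\eta v.$$

Such a point has $v\le|s|<3v$. It therefore lies in one of four shells, and there are at most $4N$ candidates.

For a fixed candidate, $G(v)=\alpha w_k+\beta w_{k+1}$ with $\alpha,\beta\ge0$ and $\alpha+\beta=v$. One coefficient is at least $v/2$. Once the other vector is fixed, blocking confines the vector with that coefficient to a ball of radius $2\eta$. So the blocked pairs form a relatively open subset of $B\times B$ of probability at most

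$$4N(2\eta)^{n-1}\le\tfrac14.$$

We now avoid all levels at once, by a one-dimensional form of the local lemma argument [6]. Put $W_0=B$. Let $W_{k+1}$ be the set of $w'\in B$ such that $(w,w')$ is unblocked at level $k$ for some $w\in W_k$. These sets are compact. Every pair in $W_k\times(B\setminus W_{k+1})$ is blocked, so

$$\mathbb P(W_k)\big(1-\mathbb P(W_{k+1})\big)\le\tfrac14.$$

By induction, $\mathbb P(W_k)\ge1/2$ for all $k$. Thus there are arbitrarily long unblocked finite sequences. Being unblocked is a closed condition, so the compactness of $B^{\mathbb N}$ yields an infinite one. Fix it, and put $\Gamma(v)=(v,G(v))$.

Let $0<v\le1/2$, and suppose that $s=(v',s')\in S\cup\{0\}$ satisfies $|s-\Gamma(v)|<\eta v/5$. Then $4v/5<v'\le1$, so $s\in S$. Moreover,

$$|s'-G(v')|\le|s'-G(v)|+3|v-v'|<\tfrac45\eta v<\eta v'.$$

This contradicts the choice of $(w_k)$. Since $\Gamma$ is 4-Lipschitz, $\gamma(t)=\Gamma(t/4)$ is a path, and

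$$\operatorname{dist}(\gamma(t),S\cup\{0\})\ge\frac{\eta t}{20}=\frac{N^{-1/(n-1)}}{640}\,t,\qquad0\le t\le2.\tag{5.3}$$

Together with (5.1), this proves the lower bound. □

The same path gives a statement about direct search itself.

COROLLARY 5.2. *Let $n\ge2$, and let $S$ be $N$-sparse. There is a 1-Lipschitz objective $f$, with a unique minimizer $x^*\ne0$, such that $f(s)\ge f(0)$ for all $s\in S$ and*

$$\operatorname{dist}(0,\partial_Lf(y))\ge\frac1{640}N^{-1/(n-1)}\qquad\text{for all }y\ne x^*.$$

*Proof.* Take the valley (3.2) over the path in (5.3), with $K=1$ and $c=N^{-1/(n-1)}/640$. By (5.3), it vanishes at $0$ and is nonnegative on $S$. Apply Lemma 3.4(i) and (ii). □

Consider a method that starts at $0$, polls $N$ unit directions per iteration from a sequence prescribed in advance, and halves its step after each failure. On a suitable objective it never moves, even if the directions are dense in the sphere, although $0$ is not limiting stationary. To guarantee $\operatorname{dist}(0,\partial_Lf)\le\epsilon$ for all 1-Lipschitz objectives, it needs $N\ge(640\epsilon)^{-(n-1)}$. This is a counterpart, for fixed patterns and infinitely many trials, of the hardness of approaching nearly stationary points proved by Kornowski and Shamir [8]. For background on such polling methods, see [7].

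## 6. Conclusion.

With global subproblem solves and bounded relaxation parameters, the reliability of a locally Lipschitz regularization is decided by its growth rates on the diagonal. Rays govern Clarke stationarity and convex minimization, and paths govern limiting stationarity. Tangency is the condition for Fréchet stationarity. The gap between rays and paths appears as a dependence on the dimension for separable regularizations, and as a cost of order $N^{-1/(n-1)}$ for $N$-sparse search patterns.

The results do not extend to local solvers. The analysis of the bundle implementation in [4] leads to the inclusion $0\in\partial f(x)+\lambda\partial\psi_x(0)$. For the exact regularizations of Proposition 3.9, this inclusion holds wherever $f$ has a Clarke subgradient of norm at most $\lambda$. Whether a bundle method can benefit from exactness without tangency remains open.

## REFERENCES

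[1] F. Atenas and M. Solodov. Splitting methods for nonconvex optimization in the absence of smoothness and weak convexity. arXiv:2611.35197, 2026.

[2] C. Audet and J. E. Dennis, Jr. Mesh adaptive direct search algorithms for constrained optimization. *SIAM Journal on Optimization*, 17:188–217, 2006.

[3] J. M. Borwein and X. Wang. Lipschitz functions with maximal Clarke subdifferentials are generic. *Proceedings of the American Mathematical Society*, 128:3221–3229, 2000.

[4] S. Chrétien and A. O. Hero. Generalized proximal point algorithms and bundle implementations. Manuscript, University of Michigan.

[5] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis. Curves of descent. *SIAM Journal on Control and Optimization*, 53:114–138, 2015.

[6] P. Erdős and L. Lovász. Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*, pages 609–627. North-Holland, 1975.

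[7] T. G. Kolda, R. M. Lewis, and V. Torczon. Optimization by direct search: new perspectives on some classical and modern methods. *SIAM Review*, 45:385–482, 2003.

[8] G. Kornowski and O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. *Journal of Machine Learning Research*, 23, 2022.

[9] J. Mairal. Optimization with first-order surrogate functions. In *Proceedings of the 30th International Conference on Machine Learning*, 2013.

[10] O. Martio and J. Sarvas. Injectivity theorems in plane and space. *Annales Academiae Scientiarum Fennicae, Series A I*, 4:383–401, 1979.

[11] M. Razaviyayn, M. Hong, and Z.-Q. Luo. A unified convergence analysis of block successive minimization methods for nonsmooth optimization. *SIAM Journal on Optimization*, 23:1126–1153, 2013.

[12] R. T. Rockafellar and R. J-B Wets. *Variational Analysis*. Springer, 1998.

[13] V. Torczon. On the convergence of pattern search algorithms. *SIAM Journal on Optimization*, 7:1–25, 1997.
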